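# How Often Must a Doubly Robust Actor Call Its Critics? Acceleration and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust off-policy actor-critic algorithm of Xu, Yang, Wang and Liang (2021) uses four critics: the value function, the density ratio, and their gradients in the policy parameter. It reaches an $\epsilon$-stationary policy after training them at $O(\epsilon^{-2})$ policies, and it keeps this guarantee when only one of three pairs of critics is accurate. We determine how far this count can be reduced when the critics are black boxes. With all four critics, the optimal number of calls is $\Theta(\epsilon^{-4/3})$. With only the value function and its gradient, or only the density ratio and its gradient, it is $\Theta(\epsilon^{-5/3})$. With the remaining pair, it lies between $\Omega(\epsilon^{-4/3})$ and $O(\epsilon^{-3/2})$. Thus the three pairs that equally remove the bias are not equally useful for optimization. The upper bounds are dimension-free and need no smoothness beyond a bounded Lipschitz score. The lower bounds hold for all randomized algorithms, even with a known policy class, density ratios in $[1/2,2]$, and exact critics that return derivatives of every order.

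## 1 Introduction

Off-policy reinforcement learning (RL) improves a policy using transitions collected by another policy. The policy gradient cannot be read directly from such data, so actor-critic methods train critics to supply what is missing. DR-Off-PAC (Xu et al., 2021) trains four critics for the current policy $\pi_w$: the value function $Q_w$, the density ratio $\rho_w$, and their gradients $d^q_w$ and $d^\rho_w$. After $T$ iterations with batch size $N$, Theorem 2 of that paper bounds the expected gradient norm by
$$O\big(T^{-1/2}+N^{-1/2}\big)+O\big(\epsilon_\rho\epsilon_{d_q}+\epsilon_{d_\rho}\epsilon_q+\epsilon_\rho\epsilon_q\big),\tag{1}$$
where $\epsilon_q,\epsilon_\rho,\epsilon_{d_q},\epsilon_{d_\rho}$ are the critics' approximation errors. The second term vanishes if any one of the pairs $(Q,\rho)$, $(Q,d^q)$, $(\rho,d^\rho)$ is exact.

A critic describes one policy and becomes stale when the actor moves. Bound (1) asks the critics to follow about $\epsilon^{-2}$ policies. This looks unavoidable, since the objective is only known to have a Lipschitz gradient, and a generic objective of that kind requires $\Omega(\epsilon^{-2})$ queries (Carmon et al., 2020). However, a critic is a whole function, and it can be combined with fresh data at other policies.

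*Our first goal is to exploit this and reach a stationary policy with polynomially fewer critic calls.*

Bound (1) also gives the same rate for two accurate critics as for four. Deciding whether they really are equivalent requires lower bounds, and those of nonconvex optimization do not transfer. They hide the useful directions by a random rotation, whereas an actor knows its own parametrization. They also control distant queries with an unbounded penalty, whereas the objective of RL is bounded.

*Our second goal is to prove lower bounds within Markov decision processes (MDPs) with a known policy class, and to use them to compare the critics.*

### 1.1 Main Contributions

We label the settings as in the experiments of Xu et al. (2021).

| Setting | Critics available | Count in (1) | Our upper bound | Our lower bound |
|---|---|---|---|---|
| I | $Q,\rho,d^q,d^\rho$ | $\epsilon^{-2}$ | $\epsilon^{-4/3}$ | $\epsilon^{-4/3}$ |
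| II | $Q,\rho$ | $\epsilon^{-2}$ | $\epsilon^{-3/2}$ | $\epsilon^{-4/3}$ |
| III | $Q,d^q$ | $\epsilon^{-2}$ | $\epsilon^{-5/3}$ | $\epsilon^{-5/3}$ |
| IV | $\rho,d^\rho$ | $\epsilon^{-2}$ | $\epsilon^{-5/3}$ | $\epsilon^{-5/3}$ |

**Fewer Critic Calls:** We use the derivative critics to extrapolate the other two. The doubly robust gradient then has bias $O(\delta^3)$ at distance $\delta$ from the last call. When two critics are missing, the actor learns substitutes from its own failed steps.

**Lower Bounds:** Our main result shows that the rates in Settings I, III and IV are optimal up to constants, and that critics for higher derivatives cannot improve them. It also shows that $(Q,\rho)$ is polynomially more useful than either of the other two pairs. We do not determine the exact exponent in Setting II.

### 1.2 Related Work

The three-way doubly robust gradient is due to Kallus and Uehara (2020), and Xu et al. (2021) developed it for discounted MDPs. The underlying value estimator and its product-form error appear in Tang, Feng et al. (2020). Later work reached $\tilde O(\epsilon^{-2})$ samples for tabular single-loop actor-critic (Hamza and Chen, 2026; Kumar et al., 2026). Those results count samples in problems of fixed size. We know of no earlier dimension-free bound below $\epsilon^{-2}$ on critic calls under our assumptions.

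One line of work reuses information across policies through a surrogate objective (Kakade and Langford, 2002). Tang, Valko and Munos (2020) build higher-order surrogates from products of importance ratios along trajectories, which single transitions do not provide. Our surrogate follows the principle of Wigner's $2n+1$ rule in perturbation theory: first-order responses determine a stationary functional to third order. The exponent $4/3$ is familiar from third-order optimization (Birgin et al., 2017), but there it requires a Lipschitz third derivative. Our two-critic methods borrow the idea of learning a model online from failed steps (Jiang, Jin and Mokhtari, 2023).

Another line of work proves lower bounds. Paczolay et al. (2026) treat policy optimization in a model that hides states and actions from the learner. Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) bound estimation error with black-box nuisance functions. Our construction adapts the signed monotone chain of Carmon et al. (2020). It also hides structure among many randomly labelled states, a device used in offline RL by Foster et al. (2022).

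## 2 Background and Problem Formulation

Consider an MDP with finite state and action spaces of arbitrary size, rewards in $[0,1]$, initial distribution $\mu_0$ and discount $\gamma$. Policies $\pi_w$ are indexed by $w\in\mathbb R^p$. Let $Q_w$ be the action-value function, and define
$$\nu_w(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_w(s_t=s,a_t=a),\qquad J(w)=\mathbb E_{\nu_w}[r]\in[0,1].$$
A *sample* consists of a transition $(s,a,r,s')$ with $(s,a)\sim\mu$ and an independent state $s_0\sim\mu_0$. Samples are i.i.d. We write $\rho_w=\nu_w/\mu$ (with $0/0=0$), $d^q_w=\nabla_wQ_w$ and $d^\rho_w=\nabla_w\rho_w$.

**Assumption 1.** The policies are positive. The score $\nabla_w\log\pi_w(a|s)$ has norm at most $C_{sc}$ and is $L_{sc}$-Lipschitz in $w$.

**Assumption 2.** $\Pr_w(s_t=s,a_t=a)\le C_{cov}\,\mu(s,a)$ for all $w,t,s,a$.

Assumption 1 is the smoothness condition of Xu et al. (2021). Assumption 2 is a standard coverage condition, which we use in place of their conditions on linear features. The symbols $c,C$ denote positive constants that depend only on $\gamma,C_{sc},L_{sc},C_{cov}$. Throughout, $\epsilon$ is below a sufficiently small such constant.

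A *critic call* at $w$ returns the critics of the given setting, exactly and at every state-action pair. An algorithm knows the policy class, may randomize, and may call at any points adaptively. Its sample budget $n$ may depend arbitrarily on $\epsilon$ and $p$, but not on the number of states. It *succeeds* if its output satisfies $\|\nabla J(\hat w)\|\le\epsilon$.

The number of calls counts the policies for which critics are trained. It does not measure the cost of training them. The actor sees the critics' outputs and has no access to their internal features.

We write $\langle f,g\rangle=\mathbb E_\mu[fg]$, with norm $\|\cdot\|_\mu$. With $a'\sim\pi_w(\cdot|s')$, we also write
$$\mathcal P_wf(s,a)=\mathbb E[f(s',a')\mid s,a],\qquad \|f\|_w^2=\mathbb E\big[\|f(s,a)\|^2+\|f(s',a')\|^2\big].$$

## 3 Lazy DR-Off-PAC: Algorithm and Convergence

### 3.1 Extrapolated Doubly Robust Objective

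Fix an *anchor* $\bar w$ and slopes $D=(D^q,D^\rho)$, which are $\mathbb R^p$-valued functions of $(s,a)$ bounded by a constant. Set
$$\hat Q_w=Q_{\bar w}+(w-\bar w)^\top D^q,\qquad \hat\rho_w=\rho_{\bar w}+(w-\bar w)^\top D^\rho,$$
$$\hat J(w)=(1-\gamma)\mathbb E[\hat Q_w(s_0,a_0)]+\mathbb E\big[\hat\rho_w(s,a)\big(r+\gamma\hat Q_w(s',a')-\hat Q_w(s,a)\big)\big],$$
where $a_0$ and $a'$ are drawn from $\pi_w$. Then $\nabla\hat J(w)$ is the mean of
$$\begin{aligned}G(w)={}&(1-\gamma)\big[\hat Q_w(s_0,a_0)\nabla\log\pi_w(a_0|s_0)+D^q(s_0,a_0)\big]\\&+D^\rho(s,a)\big[r+\gamma\hat Q_w(s',a')-\hat Q_w(s,a)\big]\\&+\hat\rho_w(s,a)\big[\gamma\hat Q_w(s',a')\nabla\log\pi_w(a'|s')+\gamma D^q(s',a')-D^q(s,a)\big].\end{aligned}$$
This is the estimator of Xu et al. (2021), evaluated with extrapolated critics.

**Lemma 1.** *Let $\|w-\bar w\|\le2\delta\le1$, and let $y$ be a unit vector. Let $\Pi$ be the orthogonal projection onto a subspace containing $y$ and $w-\bar w$, and put*
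$$\zeta^2=\|\Pi(D^q-d^q_{\bar w})\|_{\bar w}^2+\|\Pi(D^\rho-d^\rho_{\bar w})\|_{\bar w}^2.$$
*Then*
$$\delta^{-1}|\hat J(w)-J(w)|+|\partial_y\hat J(w)-\partial_yJ(w)|\le C\delta(\zeta+\delta)^2.$$

With four critics we can make $\zeta=0$, so $\hat J$ has error $O(\delta^4)$. This holds although $J$ need not be twice differentiable, because the policy enters $\hat J$ exactly.

### 3.2 Convergence with Four Critics

**Algorithm 1 (Lazy DR-Off-PAC).** For $t=0,\dots,T-1$:

1. **Critics:** If $t=0$ or $\|w_t-\bar w\|>\delta$, set $\bar w=w_t$, call the critics there, and set $D=(d^q_{\bar w},d^\rho_{\bar w})$.
2. **Actor:** Let $G_t$ be the average of $G(w_t)$ over $N$ fresh samples, and set $w_{t+1}=w_t+\alpha G_t$.

Output a uniformly random point among $w_0,\dots,w_{T-1}$.

**Theorem 1 (Four critics).** *Suppose Assumptions 1 and 2 hold. For suitable $\alpha=\Theta(1)$, $\delta=\Theta(\epsilon^{1/3})$ and $T,N=\Theta(\epsilon^{-2})$, with probability at least $0.9$, Algorithm 1 succeeds and makes $O(\epsilon^{-4/3})$ critic calls.*

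The sample size $O(\epsilon^{-4})$ is the same as for DR-Off-PAC. The proof also allows bounded inexact critics, with $\|\cdot\|_{\bar w}$-errors at most $c\epsilon^{2/3}$ for $Q,\rho$ and $c\epsilon^{1/3}$ for $d^q,d^\rho$. At these accuracies, the second term of (1) is itself of order $\epsilon$.

### 3.3 Convergence with Two Critics

Each of the three pairs lets the actor estimate $J$ and $\nabla J$ at a called policy. The actor can therefore guess the missing functions, optimize the resulting model, and check the outcome. A failed check tells it how to improve the guess.

**Theorem 2 (Two critics).** *Suppose Assumptions 1 and 2 hold. There are algorithms that use $\mathrm{poly}(1/\epsilon)$ samples and succeed with probability at least $0.9$, making $O(\epsilon^{-3/2})$ calls in Setting II and $O(\epsilon^{-5/3})$ calls in Settings III and IV.*

## 4 Lower Bounds on the Number of Critic Calls

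**Theorem 3 (Lower bounds).** *Let $\kappa=4/3$ in Settings I and II, and let $\kappa=5/3$ in Settings III and IV. There are absolute constants $c,\epsilon_0>0$ such that, for each $\epsilon\le\epsilon_0$, the following holds in a dimension $p=O(\epsilon^{-2\kappa})$.*

*For every $n$ and every randomized algorithm with $n$ samples and at most $c\epsilon^{-\kappa}$ calls, there is an instance on which the algorithm succeeds with probability at most $0.1$. This remains true if each call also returns the derivatives in $w$, of all orders, of the available critics.*

*The instance has two actions, $\gamma=1/2$, $C_{sc}=L_{sc}=1$, $C_{cov}=13$, and $\rho_w\in[1/2,2]$ for all $w$. Its data distribution is the visitation distribution of the uniform policy. Only its transition kernel is unknown.*

We first explain where the exponents come from. In our instances, $J$ is an affine function of $\mathbb E[g(w,z)h(w,z')]$. The known functions $g$ and $h$ give the action probabilities at an early state $z$ and a late state $z'$. The unknown coupling of $z$ and $z'$ selects a path through a binary tree. The density ratio reveals the coupling only on the features of $g$ that are switched on at $w$. The value function does the same for $h$.

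A step of length $\lambda$ along the path must gain about $\epsilon\lambda$, so there is room for $1/(\epsilon\lambda)$ steps. By Assumption 1, a feature that switches on over a distance $\lambda$ has amplitude $O(\lambda^2)$.

- If both sides are observed, both features must stay off until the actor arrives. The gain is $\lambda^2\cdot\lambda^2$, which gives $\lambda=\epsilon^{1/3}$.
- If the side of $g$ is not observed, one feature of amplitude one can serve $1/\lambda$ consecutive steps, with correlation $\sqrt\lambda$ to each. The gain is $\sqrt\lambda\cdot\lambda^2$, which gives $\lambda=\epsilon^{2/3}$.

The main difficulty is to keep the score bounded on all of $\mathbb R^p$ without creating stationary points that are easy to find. We make the policy periodic, group the steps into windows whose weights sum to at most one, and store the gain of each completed window in a bounded product. Appendices C and D give the proof.

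## 5 Conclusion

Measured in critic calls $R$, the rate $R^{-1/2}$ of DR-Off-PAC can be improved to $R^{-3/4}$ and no further. With critics for only the value side or only the ratio side, the optimal rate is $R^{-3/5}$. The exact rate for $(Q,\rho)$ remains open. Our lower bounds concern stationarity from independent transitions. They do not cover trajectory data, actors that inspect the critics' features, or the Fisher non-degeneracy condition used for global convergence.

## References

- Balakrishnan, Kennedy and Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. Preprint.
- Birgin, Gardenghi, Martínez, Santos and Toint (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
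- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
- Hamza and Chen (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
- Jiang, Jin and Mokhtari (2023). Online learning guided curvature approximation. *COLT*.
- Jin and Syrgkanis (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kallus and Uehara (2020). Statistically efficient off-policy policy gradients. *ICML*.
- Kumar, Dahan, Cohen, Barua, Ramponi, Levy and Mannor (2026). Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505.
- Paczolay, Papini, Metelli, Harmati and Restelli (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
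- Tang, Feng, Li, Zhou and Liu (2020). Doubly robust bias reduction in infinite horizon off-policy estimation. *ICLR*.
- Tang, Valko and Munos (2020). Taylor expansion policy optimization. *ICML*.
- Xu, Yang, Wang and Liang (2021). Doubly robust off-policy actor-critic: convergence and optimality. *ICML*; arXiv:2102.11866.

# Supplementary Materials

We call a function of $w$ *regular* if its value, its gradient and the Lipschitz constant of its gradient are all bounded by a constant.

## A Proof of Theorem 1

**Lemma 2.** *The functions $J(w)$, $Q_w(s,a)$ and $\rho_w(s,a)$ are regular, uniformly in $(s,a)$. So are $\pi_w/\pi_{\bar w}$ and its reciprocal on the ball $\|w-\bar w\|\le1$.*

*Proof.* The gradient of the probability of a path is that probability times the sum of its scores. Let $\mathsf E$ be an event determined by the path up to time $t$. Summing over paths gives $\|\nabla\Pr_w(\mathsf E)\|\le C(t+1)\Pr_w(\mathsf E)$. Along any unit-speed line, the derivative of this gradient has norm at most $C(t+1)^2\Pr_w(\mathsf E)$ almost everywhere. Now sum over $t$ with weights $\gamma^t$, using Assumption 2 for $\rho_w$. The last claim follows by exponentiating $\log\pi_w-\log\pi_{\bar w}$. ∎

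**Proof of Lemma 1.** Put $\varepsilon^q_w=\hat Q_w-Q_w$ and $\varepsilon^\rho_w=\hat\rho_w-\rho_w$. The Bellman equations for $Q_w$ and $\nu_w$ give
$$\mathbb E[r\mid s,a]=(I-\gamma\mathcal P_w)Q_w,\qquad (1-\gamma)\mathbb E[f(s_0,a_0)]=\langle\rho_w,(I-\gamma\mathcal P_w)f\rangle$$
for every $f$. Hence
$$\hat J(w)-J(w)=-\langle\varepsilon^\rho_w,(I-\gamma\mathcal P_w)\varepsilon^q_w\rangle.\tag{2}$$
By Lemma 2, we have pointwise
$$\varepsilon^q_w=(w-\bar w)^\top(D^q-d^q_{\bar w})+O(\delta^2),\qquad \partial_y\varepsilon^q_w=y^\top(D^q-d^q_{\bar w})+O(\delta).$$
Thus $\|\varepsilon^q_w\|_{\bar w}\le C\delta(\zeta+\delta)$ and $\|\partial_y\varepsilon^q_w\|_{\bar w}\le C(\zeta+\delta)$, and the same bounds hold for $\varepsilon^\rho_w$.

Since $\pi_w+|\partial_y\pi_w|\le C\pi_{\bar w}$, Jensen's inequality gives $\|\mathcal P_wf\|_\mu+\|(\partial_y\mathcal P_w)f\|_\mu\le C\|f\|_{\bar w}$. Apply the Cauchy–Schwarz inequality to (2) and to the three terms of its derivative. ∎

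**Proof of Theorem 1.** At each actor step, $\|w_t-\bar w\|\le\delta$ and $G(w_t)$ is bounded. Lemma 1 with $\zeta=0$ gives
$$\mathbb E\|G_t-\nabla J(w_t)\|^2\le C(\delta^6+1/N).$$
Let $1/\alpha$ be the Lipschitz constant for $\nabla J$ from Lemma 2. Then
$$J(w_{t+1})\ge J(w_t)+\tfrac\alpha2\|\nabla J(w_t)\|^2-\tfrac\alpha2\|G_t-\nabla J(w_t)\|^2.$$
Summing over $t$ and choosing the constants in $T,N,\delta$, we obtain
$$\frac1T\sum_t\mathbb E\|\nabla J(w_t)\|^2\le\frac2{\alpha T}+C\Big(\delta^6+\frac1N\Big)\le\frac{\epsilon^2}{100}.$$
These bounds also show that the expected path length is $\alpha\sum_t\mathbb E\|G_t\|\le CT\epsilon\le C/\epsilon$. The actor travels more than $\delta$ between calls, so the expected number of calls is at most $1+C/(\epsilon\delta)=O(\epsilon^{-4/3})$. Two applications of Markov's inequality finish the proof.

For the inexact critics described after the theorem, (2) still holds. Its factors are still $O(\delta^2)$ with derivatives $O(\delta)$, so the argument is unchanged. ∎

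## B Proof of Theorem 2

Take $\delta=\epsilon^{1/2}$ in Setting II and $\delta=\epsilon^{2/3}$ in Settings III and IV.

**Estimates.** After a call at $w$, the value and gradient of $J$ are means of known bounded functions of a sample:

| Setting | $J(w)$ | $\nabla J(w)$ | Missing function $X_w$ |
|---|---|---|---|
| II | $\mathbb E[\rho_wr]$ | $\mathbb E_\mu[\rho_wQ_w\nabla\log\pi_w]$ | $(d^q_w,d^\rho_w)$ |
| III | $(1-\gamma)\mathbb E_{\mu_0\pi_w}[Q_w]$ | $(1-\gamma)\mathbb E_{\mu_0\pi_w}[Q_w\nabla\log\pi_w+d^q_w]$ | $\rho_w$ |
| IV | $\mathbb E[\rho_wr]$ | $\mathbb E[d^\rho_wr]$ | $Q_w$ |

The same is true of the model gradients below. While its estimates are accurate, the algorithm needs only $\mathrm{poly}(1/\epsilon)$ such means. It estimates each on a fresh batch of polynomial size. By Chebyshev's inequality and a union bound, all errors have norm at most $\epsilon^2$ with probability at least $0.9$. We work on this event. Outside it, the algorithm stops when its budget is exhausted.

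**Models.** The algorithm keeps an anchor $\bar w$ and a guess $\hat X$ of $X_{\bar w}$, initially zero. After each update, it projects $\hat X$ pointwise onto a ball of constant radius that contains all values of $X_w$. This never increases the pointwise error. It uses $\hat X$ to build a model $\tilde J(w)$ of $J(w)-J(\bar w)$.

In Setting II, let $\tilde J=\hat J-\hat J(\bar w)$ with $D=\hat X$. Note that $\hat J(\bar w)=J(\bar w)$.

For the other settings we use the performance difference identity (Kakade and Langford, 2002):
$$J(w)-J(\bar w)=\sum_s\nu_w(s)\sum_a(\pi_w-\pi_{\bar w})(a|s)\,Q_{\bar w}(s,a).$$
This identity, and the one with $w$ and $\bar w$ exchanged, give $J(w)-J(\bar w)=\langle X_{\bar w},\Phi_w\rangle$, where
$$\Phi_w=(\pi_w/\pi_{\bar w}-1)Q_w\ \text{ in III},\qquad \Phi_w=(1-\pi_{\bar w}/\pi_w)\rho_w\ \text{ in IV}.$$
Define $\hat\Phi_w$ by replacing the last factor with its first-order expansion at $\bar w$. Set
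$$Z_w=\hat\Phi_w-(w-\bar w)^\top\nabla\hat\Phi_{\bar w},\qquad \tilde J(w)=(w-\bar w)^\top\hat g+\langle\hat X,Z_w\rangle,$$
where $\hat g$ is the estimate of $\nabla J(\bar w)=\langle X_{\bar w},\nabla\hat\Phi_{\bar w}\rangle$. For $\|w-\bar w\|\le2\delta$, Lemma 2 gives pointwise
$$\delta^{-1}|Z_w|+\|\nabla Z_w\|\le C_Z\delta,\qquad \delta^{-1}|\hat\Phi_w-\Phi_w|+\|\nabla(\hat\Phi_w-\Phi_w)\|\le C\delta^2.\tag{3}$$
In all three settings, $\tilde J(\bar w)=0$ and $\tilde J$ is regular on this ball.

**One round.** Starting from $\bar w$, take steps of length $c\epsilon$ along the estimated gradient of $\tilde J$. Stop when $\|w-\bar w\|\ge\delta$ or when the estimate has norm at most $\epsilon/2$. For small $c$, each step raises $\tilde J$ by at least $\epsilon/4$ times its length. So there are $O(\epsilon^{-2})$ steps, and they end with $\|w-\bar w\|\le2\delta$. The two stopping rules give, respectively,
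$$\text{(a)}\ \ \tilde J(w)\ge\epsilon\delta/4,\qquad\text{(b)}\ \ \|\nabla\tilde J(w)\|\le\epsilon/2+\epsilon^2.$$
Call the critics at $w$ and proceed as follows.

1. If the estimate of $\nabla J(w)$ has norm at most $0.9\epsilon$, output $w$. This is a success.
2. Otherwise, if the estimate of $J(w)-J(\bar w)$ is at least $\epsilon\delta/8$, *move* the anchor to $w$.
3. Otherwise, declare a *mistake* and keep the anchor.

At a mistake, define a linear functional $\mathcal T$. In case (a), let $\mathcal Tf=f(w)/\delta$ and let $y$ be the unit vector along $w-\bar w$. In case (b), let $y$ be the unit vector opposite to the estimate of $\nabla J(w)$, and let $\mathcal Tf=\partial_yf(w)$. In both cases,
$$\mathcal T\big(\tilde J-J+J(\bar w)\big)\ge\epsilon/9.\tag{4}$$

**Learning from a mistake.** Let $\Psi$ be the squared norm of $\hat X-X_{\bar w}$, using $\|\cdot\|_{\bar w}$ in Setting II and $\|\cdot\|_\mu$ otherwise. We update $\hat X$ so that $\Psi$ falls by at least $c\delta$.

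In Settings III and IV, the function $f=\mathcal TZ$ is known and satisfies $|f|\le C_Z\delta$. By (3) and (4),
$$\langle\hat X-X_{\bar w},f\rangle\ge\epsilon/9-C(\delta^2+\epsilon^2)\ge\epsilon/10.$$
Subtracting $\epsilon f/(10C_Z^2\delta^2)$ from $\hat X$ lowers $\Psi$ by at least $\epsilon^2/(100C_Z^2\delta^2)=c\delta$.

In Setting II, let $\Pi$ project onto the span of $y$ and $w-\bar w$. Lemma 1 and (4) give $(\zeta+\delta)^2\ge c\epsilon/\delta=c\delta$, so $\zeta^2\ge c'\delta$. Call the critics at $\bar w+\epsilon b$ for each of the at most two vectors $b$ in an orthonormal basis of the span. The difference quotients give $\Pi d^q_{\bar w}$ and $\Pi d^\rho_{\bar w}$ with pointwise error $O(\epsilon)$. Substitute them for $\Pi D^q$ and $\Pi D^\rho$. By Pythagoras' theorem, $\Psi$ falls by at least $\zeta^2-C\epsilon^2\ge c\delta$.

**Counting.** Each move raises $J$ by at least $\epsilon\delta/9$, so there are at most $9/(\epsilon\delta)$ moves. Initially $\Psi\le C$. By Lemma 2, a move changes $X_{\bar w}$ by $O(\delta)$ pointwise and changes $\pi_{\bar w}$ by a factor $1+O(\delta)$. It therefore raises $\Psi$ by at most $C\delta$. It follows that there are at most $(C+C/\epsilon)/(c\delta)$ mistakes. Each round makes at most three calls, so the total is $O(1/(\epsilon\delta))$. ∎

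## C Supporting Lemmas for Theorem 3

All constants from here on are absolute. We give a *two-sided* construction for Settings I and II, and a *one-sided* construction for Settings III and IV.

### C.1 Layers, Words and Links

Let $\lambda\le1/2$ be a power of $1/2$. Put $\eta=\lambda^3$ in the two-sided case and $\eta=\lambda^{3/2}$ in the one-sided case. Define
$$\ell=1/\lambda,\qquad K=\lfloor1/\eta\rfloor,\qquad L=K\ell,\qquad m=10^4(L+2).$$
The parameter has $L$ layers $w_1,\dots,w_L\in\mathbb R^m$. For $k=1,\dots,K$, layer $k\ell$ is a *checkpoint*, and the layers $I_k=\{(k-1)\ell+1,\dots,k\ell-1\}$ form *window* $k$. Layer $i$ has scale and angles
$$\lambda_i=\max\{\lambda,2^{-\mathrm{dist}(i,\ell\mathbb Z)}\},\qquad x_{ij}=\sqrt m\,w_{ij}/\lambda_i.$$
Checkpoints have scale one, adjacent scales differ by a factor of at most two, and $\sum_{i\in I_k}\lambda_i\le3$.

Let $\Delta=1/100$. To each binary word $v$ with $1\le|v|\le L$, assign a codeword $\xi_v\in\{0,\Delta,\dots,99\Delta\}^m$ such that, for all $v\ne v'$,
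$$\#\{j:\xi_{vj}=\xi_{v'j}\}\le m/50,\qquad\#\{j:\xi_{vj}>\xi_{v'j}\}\ge0.3m.\tag{5}$$
Such codewords exist. Indeed, by Hoeffding's inequality, independent uniform codewords violate (5) with probability at most $2\cdot4^{L+1}\exp(-2m/10^4)<1$.

Fix nondecreasing $C^\infty$ functions $\psi,S:\mathbb R\to[0,1]$ with the following properties:

- $\psi=0$ up to $\cos(\Delta/2)$, and $\psi=1$ from $\cos(\Delta/4)$ on.
- $S=0$ up to $0.3$, and $S=1$ from $0.4$ on.

For a word $v$ of length $i$, define
$$c_{vj}=\cos(x_{ij}-\xi_{vj}),\quad\bar c_v=\frac1m\sum_jc_{vj},\quad u_v^\pm=\frac1m\sum_j\psi(\pm c_{vj}),\quad u_v=u_v^++u_v^-.$$
For the empty word, set $u^+=1$ and $u^-=0$. We call $v$ *lit* at $w$ if $u_v\ge0.2$.

Coordinate $j$ contributes at most $1/m$ to $u_v$. It contributes only if $x_{ij}$ is at distance less than $\Delta/2$ from $\xi_{vj}$ modulo $\pi$. So it can contribute to two words only if their codewords agree at $j$. By (5) and inclusion–exclusion, any $q$ distinct words of equal length satisfy $\sum u_v\le1+\binom q2/50$. Taking $q=10$ and $q=2$ shows that
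$$\text{each layer has at most 9 lit words, and at most one word with }u_v\ge0.8.\tag{6}$$

A *link* is a pair $e=(v',v)$ in which either $v'$ is $v$ without its last bit, or $v'=v$ and $|v|$ is a checkpoint. Its layer is $i(e)=|v|$. Define
$$\Lambda_e=S(u^+_{v'})(1+\bar c_v)-S(u^-_{v'})(1-\bar c_v),\qquad\chi_e=S(u_{v'}+0.1).$$
The link is *active* at $w$ if $v'$ is lit. We use three properties.

- **(L1)** We have $|\Lambda_e|\le2$ and $\chi_e\Lambda_e=\Lambda_e$. If $e$ is inactive at $w$, then $\Lambda_e$ and $\chi_e$ vanish near $w$.
- **(L2)** By (6), each layer has at most 27 active links.
- **(L3)** $\Lambda_e$ is nondecreasing in every $c_{v'j}$ and $c_{vj}$. If $u_{v'}\ge0.8$, then one of $S(u_{v'}^\pm)$ equals one, so $\partial\Lambda_e/\partial c_{vj}\ge1/m$.

Finally, define the window weights $\omega_k$ by
$$\Gamma_k=\sum_{|v|=k\ell}S(u_v-0.5),\qquad\omega_k=(1-\Gamma_k)\prod_{j<k}\Gamma_j.$$
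By (6), $\Gamma_k$ takes values in $[0,1]$ and has a bounded Hessian. A nonnegative function $f$ on Euclidean space with Hessian bounded by $C$ satisfies $\|\nabla f\|^2\le2Cf$. Applying this to $\Gamma_k$ and $1-\Gamma_k$ gives
$$\|\nabla\Gamma_k\|^2\le C\,\Gamma_k(1-\Gamma_k).\tag{7}$$

### C.2 Stationary Points Reveal a Hidden Word

Fix $\theta\in\{0,1\}^L$, and let $\theta_i$ be its prefix of length $i$. A link is *true* if both its words are prefixes of $\theta$. With a constant $B$ chosen below, define $F_\theta=F^{\rm win}+BF^{\rm chk}+F^0$, where
$$F^{\rm win}=\eta\sum_k\omega_k^2\sum_{i\in I_k}\lambda_i\Lambda_{(\theta_{i-1},\theta_i)},\qquad F^0=\frac\eta m\sum_{k,j}\cos x_{k\ell,j},$$
$$F^{\rm chk}=\frac12\Big[\prod_e\big(1+\tfrac\eta8\Lambda_e\big)-\prod_e\big(1-\tfrac\eta8\Lambda_e\big)\Big].$$
The products run over the $2K$ true links in checkpoint layers. Since $\sum_e\eta|\Lambda_e|/8\le1/2$, each such link satisfies $\partial F^{\rm chk}/\partial\Lambda_e\ge\eta/16$.

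**Lemma 3.** *There are constants $B,c_*>0$ such that $\|\nabla F_\theta(w)\|\le c_*\eta$ implies $u_\theta(w)\ge0.9$. By (6), such a point $w$ determines $\theta$.*

*Proof.* Write $u_i=u_{\theta_i}$. Differentiating through the true links, through $F^0$ and through the weights gives
$$\frac{\partial F_\theta}{\partial w_{ij}}=-\frac{\alpha_{ij}\sin(x_{ij}-\xi_{\theta_ij})}{\lambda_i\sqrt m}-\mathbf 1_{\{i\in\ell\mathbb Z\}}\frac{\eta\sin x_{ij}}{\sqrt m}+\mathcal R_{ij}.\tag{8}$$
By (L3), all $\alpha_{ij}$ are nonnegative, and
$$\alpha_{ij}\ge\begin{cases}\eta\lambda_i\omega_k^2&\text{if }i\in I_k\text{ and }u_{i-1}\ge0.8,\\B\eta/16&\text{if }i=k\ell\text{ and }\max(u_{i-1},u_i)\ge0.8.\end{cases}\tag{9}$$
The vector $\mathcal R_i$ comes from the weights, so it vanishes unless $i=k\ell$. In that case, note that $\sum_l|\partial\omega_l/\partial\Gamma_k|\le2$ and that each inner sum in $F^{\rm win}$ has absolute value at most 6. By (7),
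$$\|\mathcal R_{k\ell}\|\le24\eta\|\nabla\Gamma_k\|\le C_1\eta\sqrt{1-\Gamma_k},\tag{10}$$
where $C_1\ge1$ does not depend on $B$.

Let $\sigma=\sin(\Delta/4)/\sqrt{10}$. If $u_i<0.9$, then more than $m/10$ coordinates have $|c_{\theta_ij}|<\cos(\Delta/4)$. The first term of (8), as a vector in $j$, then has norm at least $\sigma\min_j\alpha_{ij}/\lambda_i$. Set
$$B=16(C_1+2)/\sigma,\qquad c_1=\big(\sigma/(2C_1)\big)^2,\qquad c_*=\sigma c_1^2/2.$$
Suppose that $\|\nabla F_\theta(w)\|\le c_*\eta$ and that some checkpoint has $u_{k\ell}<0.9$. Take the first such $k$. Then $\Gamma_j=1$ for $j<k$, so $\omega_k=1-\Gamma_k$.

*Step 1: both $u_{k\ell-1}$ and $u_{k\ell}$ are below $0.8$.* Otherwise, (8)–(10) show that the gradient in layer $k\ell$ has norm at least $B\eta\sigma/16-\eta-C_1\eta=\eta>c_*\eta$.

*Step 2: $\omega_k\ge c_1$.* This is clear if $\Gamma_k=0$. Otherwise, some word $v$ of length $i=k\ell$ has $u_v>0.8$, and $v\ne\theta_i$ by Step 1. By (5), at least $m/10$ coordinates both contribute to $u_v$ and satisfy $\xi_{vj}\ge\xi_{\theta_ij}+\Delta$.

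For these coordinates, $x_{ij}$ lies in $(\xi_{\theta_ij}+\Delta/2,\,1)$ modulo $\pi$. The two sines in (8) therefore have the same sign, and $|\sin x_{ij}|\ge\sin(\Delta/2)$. Hence the first two terms of (8) together have norm at least $\eta\sigma$. By (10), $\sigma-C_1\sqrt{\omega_k}\le c_*\le\sigma/2$, which proves the claim.

*Step 3: crossing the window.* Suppose that $i\in I_k$ has $u_{i-1}\ge0.9$ and $u_i<0.9$. By (8) and (9), the gradient in layer $i$ has norm at least $\eta\sigma c_1^2>c_*\eta$, which is impossible. Since $u_{(k-1)\ell}\ge0.9$, induction gives $u_{k\ell-1}\ge0.9$. This contradicts Step 1.

Thus every checkpoint, including layer $L$, has $u_{k\ell}\ge0.9$. ∎

### C.3 Factorization into Known Functions

We now write $F_\theta(w)=\mathbb E[g(w,z)h(w,z')]$, where $g$ and $h$ do not depend on $\theta$.

The sign vector $z'$ has a coordinate $z'_0$ and one coordinate $z'_e$ for each link. Under the law $\mathcal L_\theta$, these are independent uniform signs, and $z$ is generated as follows.

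- Set $z_0=z_0'$.
- For each checkpoint link, set $z_e=z'_e$ if $e$ is true. Otherwise draw $z_e$ as an independent uniform sign.
- In the two-sided case, treat the window links in the same way.
- In the one-sided case, $z$ instead has one coordinate $z^{(k)}$ for each window. It is the majority of $z'_e$ over the $\ell-1$ true links of that window. Note that $\ell-1$ is odd.

Both $z$ and $z'$ are uniform for every $\theta$.

Let $Y$ be a sum of $\ell-1$ independent uniform signs. The correlation of the majority with each of its inputs is
$$\beta=\frac{\mathbb E|Y|}{\ell-1}\ge\frac{(\mathbb EY^2)^{3/2}}{(\ell-1)(\mathbb EY^4)^{1/2}}\ge\sqrt{\lambda/3},$$
by Hölder's inequality and $\mathbb EY^4\le3(\ell-1)^2$. Let $E_k$ be the set of all links in the layers of window $k$. In the two-sided case, put
$$g_k=\sum_{e\in E_k}\sqrt{\eta\lambda_{i(e)}}\,z_e\chi_e,\qquad h_k=\sum_{e\in E_k}\sqrt{\eta\lambda_{i(e)}}\,z_e'\Lambda_e.$$
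In the one-sided case, put
$$g_k=z^{(k)},\qquad h_k=\sum_{e\in E_k}\frac{\eta\lambda_{i(e)}}\beta\,z_e'\Lambda_e.$$
By the choice of $\eta$, every coefficient in these sums is at most $2\lambda_{i(e)}^2$. With products over *all* checkpoint links and $\mathrm i=\sqrt{-1}$, define
$$g=\sum_k\omega_kg_k+\operatorname{Im}\prod_e\big(1+\mathrm i\sqrt{\eta/8}\,z_e\chi_e\big)+z_0,$$
$$h=\sum_k\omega_kh_k+B\operatorname{Im}\prod_e\big(1+\mathrm i\sqrt{\eta/8}\,z'_e\Lambda_e\big)+z_0'F^0.$$
The middle terms are complex Riesz products, a classical way to keep many small terms uniformly bounded.

**Lemma 4.** *We have $\mathbb E_{\mathcal L_\theta}[gh]=F_\theta$. Both $g$ and $h$ are regular, uniformly in $z$, $z'$ and $\lambda$.*

*Proof.* The window signs, the checkpoint signs and $(z_0,z_0')$ form three independent groups, and each of the six terms above has mean zero. So cross terms vanish. By (L1), the window terms give $F^{\rm win}$, and the last terms give $F^0$. For the middle terms, use the expansion
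$$\operatorname{Im}\prod_e(1+\mathrm ia_e)=\sum_{|A|\text{ odd}}(-1)^{(|A|-1)/2}\prod_{e\in A}a_e.$$
The product $\prod_{e\in A}z_e\prod_{e\in A'}z'_e$ has mean one if $A=A'$ consists of true links, and mean zero otherwise. The middle terms therefore give $BF^{\rm chk}$.

For regularity, fix a unit vector $y=(y_1,\dots,y_L)$. Put $t_i=\|y_{i-1}\|+\|y_i\|$ with $y_0=0$, so that $\sum_it_i^2\le4$. In layer $i$, the functions $\bar c_v$ and $u_v^\pm$ have gradients $O(1/\lambda_i)$ and diagonal Hessians $O(1/\lambda_i^2)$. Hence a link in layer $i$ satisfies
$$|\partial_y^q\Lambda_e|+|\partial_y^q\chi_e|\le C(t_i/\lambda_i)^q,\qquad q=0,1,2.\tag{11}$$

*Window sums.* By (L1), (L2) and (11), the $q$th derivative of each sum over $E_k$ is at most $C\sum_{i\in I_k}\lambda_i^{2-q}t_i^q\le C$. Thus $g_k$ and $h_k$ are regular.

*Weights.* It suffices to show that $\sum_k|\partial_y^q\omega_k|\le C$ for $q\le2$. Let $P$ be the law of independent bits with means $\Gamma_1,\dots,\Gamma_K$. Then $\omega_k$ is the probability that the first zero is at position $k$. These events are disjoint, so the sum is at most $\|\partial_y^qP\|_1$.

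Let $s_k$ be the score of bit $k$ in direction $y$. If $\Gamma_k\in\{0,1\}$, then $\partial_y\Gamma_k=0$ by (7), and we set $s_k=0$. The scores are independent and centered, and (7) gives $\mathbb Es_k^2\le C\|y_{k\ell}\|^2$. Therefore
$$\|\partial_yP\|_1=\mathbb E\Big|\sum_ks_k\Big|\le C,\qquad\|\partial_y^2P\|_1\le2\sum_k|\partial_y^2\Gamma_k|+\mathbb E\Big|\Big(\sum_ks_k\Big)^2-\sum_ks_k^2\Big|\le C.$$

*Products.* Write either product as $W=\prod_e(1+\mathrm ia_e)$. At most $27K$ factors are active, and each has $|a_e|\le\sqrt\eta$. Hence $|W|\le\exp(\frac12\sum_ea_e^2)\le C$. By (11),
$$\sum_e|\partial_ya_e|\le C\sqrt\eta\sum_kt_{k\ell}\le C\sqrt{\eta K}\le C,\qquad\sum_e|\partial_y^2a_e|\le C.$$
Every factor has modulus at least one, so the product rule bounds $\partial_yW$ and $\partial^2_yW$ by constants. ∎

## D Proof of Theorem 3

**Step 1: the MDP.** By Lemma 4, there is a constant $C_0$ such that $\tilde g=g/C_0$ and $\tilde h=h/C_0$ have values, gradients and Hessians bounded by $1/4$.

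All probabilities under all the laws $\mathcal L_\theta$ have a common denominator $M_0$. Assume $n\ge1$, and let $M=100n^2M_0$. Label each index $b\in[M]$ with a pair $(z(b),z'(b))$, so that the empirical law of the labels is exactly $\mathcal L_\theta$.

The actions are $\pm1$, the discount is $1/2$, and there are three stages.

1. The initial state is a uniform vector $z$. The policy plays $a$ with probability $(1+a\tilde g(w,z))/2$. The next state is $(b,a)$, where $b$ is uniform among the indices with $z(b)=z$.
2. At $(b,a)$ the policy is uniform, and the next state is $(z'(b),a)$.
3. At $(z',a)$ the policy plays $a'$ with probability $(1+a'\tilde h(w,z'))/2$ and receives reward $(1+aa')/2$.

The process then enters an absorbing state, where the policy is uniform. All other rewards are zero. By Lemma 4,
$$J(w)=\tfrac1{16}\big(1+F_\theta(w)/C_0^2\big).$$

Let $\mu$ be the visitation distribution of the uniform policy. It is uniform within each stage, with masses $1/2$, $1/4$ and $1/8$, and it gives mass $1/8$ to the absorbing state. So only the transitions depend on $\theta$ and the labels. The critics are as follows.

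| State and action | $Q_w$ | $\rho_w$ |
|---|---|---|
| $z$, action $a$ | $\frac18(1+a\,\mathbb E[\tilde h\mid z])$ | $1+a\tilde g(w,z)$ |
| $(b,a)$, either action | $\frac14(1+a\tilde h(w,z'(b)))$ | $1+a\tilde g(w,z(b))$ |
| $(z',a)$, action $a'$ | $\frac12(1+aa')$ | $(1+a\,\mathbb E[\tilde g\mid z'])(1+a'\tilde h(w,z'))$ |
| absorbing | $0$ | $1$ |

Thus $\rho_w\in[9/16,25/16]$, and Assumption 2 holds with $C_{cov}=13$. The score has norm at most $1/3$, and its Jacobian has norm at most $4/9$. So Assumption 1 holds as claimed.

We use the two-sided construction for Setting I, which also covers Setting II. We use the one-sided construction for Setting III. For Setting IV, we use the one-sided construction with $(z,\tilde g)$ and $(z',\tilde h)$ exchanged in the MDP. In both III and IV, the only unknown quantities in the available critics are then $\tilde h(w,z'(b))$ and $\mathbb E[\tilde h\mid z]$.

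Choose the smallest power $\lambda$ of $1/2$ for which $c_*\eta\ge16C_0^2\epsilon$. Then $\eta=\Theta(\epsilon)$, and
$$L=\Theta\big(1/(\eta\lambda)\big)=\Theta(\epsilon^{-\kappa}),\qquad p=Lm=O(\epsilon^{-2\kappa}).$$
By Lemma 3, any given output succeeds for at most one $\theta$.

**Step 2: the algorithm learns only which active links are true.** Draw $\theta$ uniformly, and arrange the labels uniformly at random. Give the algorithm all $n$ samples at the start. Each sample can be generated by drawing a uniform index $b$, together with other randomness independent of the instance, and reading at most one of $z(b)$ and $z'(b)$.

We modify this experiment slightly. Draw $n$ distinct indices, give them independent labels from $\mathcal L_\theta$, and arrange the remaining labels uniformly on the other indices. This is possible because every label in the support has at least $n$ copies, and it preserves the empirical law of the labels. Sampling $n$ of $M$ items with and without replacement differ by at most $n^2/(2M)$ in total variation. Applying this once to the indices and once to their labels shows that the modification changes all probabilities by at most $0.01$.

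Let $A$ be a set of links. Call the signs $z'_e$ with $e\in A\cup\{0\}$ *revealed*. In the two-sided case, also call the corresponding signs $z_e$ revealed. The definition of $\mathcal L_\theta$ gives the following property.

> **(P)** The joint law of $z$ and the revealed signs depends on $\theta$ only through the set of true links in $A$. The same holds for the joint law of $z'$ and the revealed signs.

In the one-sided case, (P) holds because each majority is taken over its revealed true signs and a known number of other independent signs.

Let $V(A)$ consist of the samples and the revealed signs of all $M$ indices. Condition on the sampled indices and on which side of each is read. The observations at these indices are independent, with laws covered by (P). Given these observations, the revealed signs at the other indices are a uniform arrangement of a multiset. That multiset is $M$ times the law of the revealed signs, minus the values at the sampled indices. Hence the law of $V(A)$ depends only on the true links in $A$. For $A\subseteq A'$, it follows that the conditional law of $V(A')$ given $V(A)$ depends only on the true links in $A'$.

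Now let $A_t$ be the set of links active at one or more of the first $t$ calls. By (L1), inactive links vanish near the called point. By the table and (P), the answer to call $t$, with all its derivatives, is therefore determined by $V(A_t)$ and the true links in $A_t$.

Fix the algorithm's random seed. The next call, and hence $A_{t+1}$, is then determined by what has already been revealed, so choosing it imposes no further conditioning. Consequently, a simulator that is told only which links in $A_t$ are true can sample each $V(A_t)$ from its conditional law. It reproduces the distribution of the run exactly, for every $\theta$.

**Step 3: counting.** Let $j_t$ be the largest $i$ such that $\theta_i$ was lit at one of the first $t$ calls, with $j_0=0$. At call $t$, send the simulator a message with three parts:

- the number $j_t$;
- if $j_t>j_{t-1}$, the position of $\theta_{j_t}$ among the at most nine words of that length lit at this call;
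- bit $j_t+1$ of $\theta$, if it exists.

These messages determine $\theta_{\min(j_t+1,L)}$. No link in $A_t$ whose first word is longer than $j_t$ is true. So the messages tell the simulator everything it needs.

We may assume that the algorithm makes exactly $R=\lfloor L/20\rfloor$ calls. Since $j_t$ is nondecreasing, the number of message sequences is at most
$$\binom{L+R}R18^R\le\big(18\,\mathrm e\,(1+L/R)\big)^R\le(378\,\mathrm e)^{L/20}\le2^{0.51L}.$$
The middle inequality holds because the second expression increases with $R$.

Fix all the randomness of the simulator and the algorithm. The output is then a function of the messages, so it succeeds for at most $2^{0.51L}$ of the $2^L$ words $\theta$. In the original experiment, the success probability averaged over instances is therefore at most $2^{-0.49L}+0.01$. This is below $0.1$ for small $\epsilon$, so some fixed instance satisfies the same bound. Since $L=\Theta(\epsilon^{-\kappa})$, the theorem follows. ∎
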